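# The Exact Linear Rate of Single-loop Algorithms: A Converse Small-gain Theorem for Interconnected Oracles and Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-gain arguments prove that single-loop algorithms for bilevel optimization converge linearly, but they do not say how fast any algorithm can be. We determine the optimal dimension-free linear rate for every well-posed linear interconnection of independent oracles of four types: Lipschitz maps, Lipschitz gradients, symmetric matrices that may occur repeatedly, and resolvents. In each iteration every oracle has one turn, in a prescribed parallel or sequential order. The optimal rate is the feasibility threshold of a small system of linear matrix inequalities. Above the threshold, an explicit constant-coefficient single-loop algorithm attains the rate with one call per oracle per iteration. Below it, no deterministic algorithm does. We apply this to bilevel problems with a strongly convex quadratic lower level and a smooth, jointly convex upper level that is strongly convex in the upper variable. One $6\times6$ inequality, with small side constraints, gives their exact rate. When the smoothness constants are equal, the optimal number of iterations per factor $e$ of accuracy is $(\tfrac{3\sqrt3}{16}+o(1))\kappa_g^{3/2}\kappa_f^{1/2}$ as $\kappa_g\to\infty$, where $\kappa_f,\kappa_g$ are the condition numbers of the two levels.

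## 1 Introduction

Bilevel optimization models tasks such as hyper-parameter tuning and incentive design, where one decision anticipates the optimal response to it:

$$
\min_\omega\ f(\omega,v)\quad\text{s.t.}\quad v=\arg\min_{v'}g(\omega,v').\tag{1}
$$

Double-loop algorithms solve the lower level approximately before each upper-level step (Ghadimi and Wang, 2018). For a quadratic lower level, the accelerated double-loop method of Ji and Liang (2023) matches the lower bound of Chen, Ji and Zhang (2026) up to constants and logarithms.

Single-loop algorithms move all variables together (Hong et al., 2023; Zhou et al., 2026). Li, Pu, Chen and Wu (2024) prove linear convergence of one such algorithm in the strongly-convex-strongly-convex (SC-SC) setting. They combine quadratic inequalities with hand-picked weights, change coordinates so that the nonlinearity has gain one, and apply the small-gain theorem. Their proof raises two questions. How much speed is lost by using a single loop with constant coefficients? How much is lost by certifying it through a small-gain argument?

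**Table 1.** Deterministic results for (1). The last three rows give iterations per factor $e$ of accuracy when the smoothness constants are equal. Our class is narrower than those of the other rows, which require strong convexity only of the reduced objective.

| Reference | Condition | Design | Result |
|---|---|---|---|
| Li et al. (2024) | SC-SC, exact Hessian inverse | single | linear rate, no lower bound |
| Ji and Liang (2023) | quadratic $g$ | double | $\tilde O(\kappa_g^{3/2}\kappa_f^{1/2})$ |
| Chen, Ji and Zhang (2026) | quadratic $g$ | lower bound | $\Omega(\kappa_g^{3/2}\kappa_f^{1/2})$ |
| **Theorem 2** | quadratic $g$, jointly convex $f$ | **single, and lower bound** | $(\frac{3\sqrt3}{16}+o(1))\kappa_g^{3/2}\kappa_f^{1/2}$ |

For one oracle, the robust control approach (Lessard et al., 2016; Hu and Lessard, 2017) is known to lose nothing. The triple momentum rate (Van Scoy et al., 2018) is optimal for smooth strongly convex minimization (Drori and Taylor, 2022), and algorithm synthesis is convex (Scherer and Ebenbauer, 2021). Lessard and Seiler (2020) and Wu et al. (2024) treat sector-bounded and quadratic problems. Exact results also exist for particular composite problems, such as one gradient followed by one proximal step (Upadhyaya et al., 2026). For several oracles in general, Miller et al. (2026) design algorithms by local search or by alternating semidefinite programs. Their framework also allows communication dynamics, but it does not certify optimality.

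**Main contributions.** First, for any well-posed linear interconnection of the four oracle types in Section 2, we show that neither restriction costs anything (Theorem 1). The optimal dimension-free rate per iteration, over all deterministic algorithms, is found by bisection over a convex small-gain condition. The interconnection need not be monotone, and a matrix may occur several times. Bilevel problems need both features.

Second, we obtain the exact rate and its sharp leading constant for the bilevel class in Table 1 (Theorem 2). General nonquadratic lower levels are not covered, because their gradient and Hessian are not independent oracles.

The proof borrows wave variables from circuit theory (Fettweis, 1986), the off-by-one inequality of Lessard et al. (2016), and the resisting oracle of Nemirovski and Yudin (1983). Our hard convex function is modeled on that of Drori and Taylor (2022). The separation step resembles the converse small-gain theorems of Megretski and Treil (1993) and Shamma (1994), which concern one fixed system rather than all algorithms.

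**Notation.** Let $\mathcal H=\mathbb R^d$, with $d$ arbitrary. Small matrices act blockwise on tuples of vectors in $\mathcal H$, and operators on $\mathcal H$ act on each component. A tuple lies in a subspace if all its components do. For a symmetric matrix $Q$ and a tuple $\theta$, let $Q[\theta]=\operatorname{tr}(Q\operatorname{Gram}\theta)$. For a pair $\theta=(x,u)$, the matrix $Q_{uu}$ is the lower right block of $Q$, and

$$r=(x+u)/2,\qquad q=(x-u)/2.$$

Throughout, $\rho\in(0,1)$ and $\sigma=1-\rho^2$.

## 2 Preliminary

### 2.1 Interconnected Oracles

We consider the equation

$$
x=Ku+c,\qquad u=\Delta(x):=(\Delta_1(x_1),\dots,\Delta_N(x_N)),\tag{2}
$$

where $x_i\in\mathcal H^{p_i}$ and $n=\sum_i p_i$. The matrix $K\in\mathbb R^{n\times n}$ is fixed. An *instance* consists of $d$, a known vector $c$, and unknown 1-Lipschitz maps $\Delta_i$ on $\mathcal H^{p_i}$. Each map ranges independently over one of four types.

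- **(L)** Any 1-Lipschitz map. A call evaluates it.
- **(G)** A 1-Lipschitz gradient. A call evaluates it, and may also return the function value.
- **(M)** The map $(x^1,\dots,x^{p_i})\mapsto(Xx^1,\dots,Xx^{p_i})$, where $X$ is symmetric and $\|X\|\le1$. A call evaluates it.
- **(R)** A map as in (L), or a map as in (G), with resolvent access. A call chooses $w$ and $\varkappa\in(-1,1)$ and returns the pair $(x,\Delta_i(x))$ satisfying $x+\varkappa\Delta_i(x)=w$.

The 1-Lipschitz gradients are exactly the maps $2\operatorname{prox}_\phi-I$ with $\phi$ closed, proper and convex (Moreau, 1965). For these, $u=\Delta_i(x)$ means $q\in\partial\phi(r)$. Thus type (R) includes proximal steps of every step size. Smoothness and strong convexity constants are absorbed into $K$.

Each oracle is assigned to one *stage* $s(i)\in\{1,\dots,m\}$, and an *iteration* runs through the stages in order. The case $m=1$ describes simultaneous updates.

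At each stage an *algorithm* submits a batch of calls to the oracles of that stage. The batch size may have any bound independent of $d$. The calls, and the output $\hat x_T$ after $T$ iterations, are arbitrary deterministic functions of $c$ and earlier answers. Nested loops, restarts and line searches are allowed, with their inner steps counted.

A rate $\rho$ is *attainable* if some algorithm and some constant $C$ satisfy

$$
\|\hat x_T-x^*\|\le C\rho^T(\|x^*\|+\|u^*\|)
$$

for all $T$ and all instances, where $(x^*,u^*)$ solves (2). The *optimal rate* $\rho^*$ is the infimum of the attainable rates.

### 2.2 Assumptions

**Assumption 1.** Every instance of (2) has exactly one solution.

This is the only assumption in Theorem 1. The bilevel application uses the following class.

**Assumption 2.** In (1),

$$
f=\tfrac{\mu_f}2\|\omega\|^2+h(\omega,v),\qquad g=\tfrac12\langle v,Av\rangle-\langle v,B\omega+b_0\rangle .
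$$

Here $h$ is convex and $L_f$-smooth, $\mu_gI\preceq A\preceq L_gI$, and $\|B\|\le H$. All constants are positive, $\kappa_f=L_f/\mu_f\ge1$, and $\kappa_g=L_g/\mu_g>1$. The vector $b_0$ is known. The function $h$, its gradient, and products with $A,B,B^\top$ are accessed in a single stage.

With a multiplier $y$, the optimality conditions are

$$
\mu_f\omega+\nabla_\omega h+B^\top y=0,\qquad Av=B\omega+b_0,\qquad Ay=\nabla_vh.\tag{3}
$$

They have a unique solution by strong convexity. Rates for this class refer to the error in $(\omega,v,y)$ relative to the norm of the solution.

**Lemma 1.** The class in Assumption 2 has the same optimal rate as an interconnection with $n=6$ and $m=1$ that satisfies Assumption 1. Calling each of its oracles once costs one gradient of $h$ and at most two products with each of $A,B,B^\top$.

*Proof.* We may assume that $B$ is square and symmetric. Indeed, on the direct sum of the two variable spaces, use $\left(\begin{smallmatrix}0&B^\top\\B&0\end{smallmatrix}\right)$, $\mu_gI\oplus A$ and $0\oplus b_0$, and let $h$ ignore the added coordinates.

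Set $x_1=(\omega,v)$, $x_2=(v,y)$ and $x_3=(\omega,y)$. Let $\Delta_1=2\nabla h/L_f-I$, of type (G). Let $\Delta_2,\Delta_3$ have type (M), with matrices $(2A-(L_g+\mu_g)I)/(L_g-\mu_g)$ and $B/H$. After substitution, (3) determines $\omega,v,y$ as affine functions of $u$. This defines $K$.

Conversely, take an instance with arbitrary $c$ and translate $x$ by $c$. This translates $\Delta_1$ and adds constant vectors to the three equations in (3). One iteration computes these vectors, and they can be absorbed into $b_0$ and a linear term of $h$. Since $\|c\|\le\|x^*\|+\|K\|\|u^*\|$, rates are preserved. ∎

## 3 Main Results

Section 3.1 states the small-gain condition and the algorithm it defines. Section 3.2 turns each oracle into a system of gain one. Section 3.3 turns failure of the condition into a hard instance. Section 3.4 combines the two directions.

### 3.1 The Dynamical System

A pair $(P,Q)$ of positive semidefinite $2p_i\times2p_i$ matrices is *admissible* for oracle $i$ if

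$$
V:=P-Q=\begin{pmatrix}D&\Omega\\\Omega^\top&-D\end{pmatrix},\qquad D\succeq0,\quad\Omega^\top=-\Omega,\tag{4}
$$

and $Q_{uu}\preceq\nu D$, where $\nu$ depends on the type:

| Type | (L) | (G) | (M) | (R) |
|---|---|---|---|---|
| $\nu$ | $1$ | $(1+\sigma)^2/(4\sigma)$ | $1/\sigma$ | no constraint |

For types (L), (G) and (R), we also require $P$ and $Q$ to be $2\times2$ matrices tensored with $I_{p_i}$. Admissible pairs form a convex cone. It always contains the *basic pair* $(\operatorname{diag}(I,0),\operatorname{diag}(0,I))$.

Let $Z_i$ be the matrix of $u\mapsto((Ku)_i,u_i)$, and define

$$
\mathbf P_l=\sum_{s(i)=l}Z_i^\top P_iZ_i,\qquad\mathbf Q_l=\sum_{s(i)=l}Z_i^\top Q_iZ_i,\qquad\mathbf V_l=\mathbf P_l-\mathbf Q_l .
$$

The **small-gain condition at rate $\rho$** asks for admissible pairs such that

$$
-W_l:=\sum_{j<l}\mathbf V_j+(\mathbf P_l-\rho^2\mathbf Q_l)+\rho^2\sum_{j>l}\mathbf V_j\prec0,\qquad l=1,\dots,m.\tag{5}
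$$

For fixed $\rho$, these are linear matrix inequalities of size $n$, independent of $d$. For $m=1$ they read $\mathbf P_1\prec\rho^2\mathbf Q_1$.

**Lemma 2.** If (5) is feasible, it has a solution in which each pair has $D\succ0$, $P=a^\top a$ and $Q=b^\top b$, where $a,b$ are $p_i\times2p_i$ and $\binom ab$ is invertible. For types (L), (G) and (R), one can take

$$
a\theta=\sqrt\lambda\,(\sqrt t\,r+q/\sqrt t),\qquad b\theta=\sqrt\lambda\,(\sqrt t\,r-q/\sqrt t),\qquad\lambda,t>0.\tag{6}
$$

The pair (6) is admissible for (L) exactly when $t=1$, for (G) exactly when $\sigma\le t\le1/\sigma$, and for (R) always.

*Proof.* Add a small multiple of the basic pair to obtain $D\succ0$. Then $V$ has $p_i$ positive and $p_i$ negative eigenvalues. Hence $P+Q\succ0$, and one congruence diagonalizes both $P$ and $Q$.

In that basis, subtract their entrywise minimum from both. This preserves $V$ and decreases $Q$. It therefore preserves admissibility and (5), because $P-\rho^2Q=V+\sigma Q$. The two matrices now have complementary supports of size $p_i$.

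For the three scalar types, perform these steps on the $2\times2$ matrices. The identity $a^2-b^2=4\lambda rq$ between linear forms gives (6), up to signs. Finally, (6) has $D=\lambda I$ and $Q_{uu}=\lambda\frac{(1+t)^2}{4t}I$. ∎

Define

$$
\Pi_l=-\sum_{j<l}\mathbf V_j-\rho^2\sum_{j\ge l}\mathbf V_j,\qquad l=1,\dots,m+1 .
$$

Direct substitution gives

$$
\Pi_l=W_l+\sigma\mathbf P_l,\qquad\Pi_{l+1}=W_l+\sigma\mathbf Q_l,\qquad\Pi_1=\rho^2\Pi_{m+1}.\tag{7}
$$

In particular, (5) makes every $\Pi_l$ positive definite.

**The single-loop algorithm.** Keep an estimate $z$ of $u^*$, initially zero, and write $\vartheta_i(z)=((Kz+c)_i,z_i)$. Use one preliminary iteration to evaluate each $\Delta_i(0)$. At stage $l$ of every later iteration, pass $\alpha_i=a_i\vartheta_i(z)$ to the routine of each oracle with $s(i)=l$. The routine, given in Lemma 3, returns $\beta_i$. Then update

$$
z\leftarrow z+\sigma\Pi_{l+1}^{-1}\sum_{s(i)=l}Z_i^\top b_i^\top\bigl(\beta_i-b_i\vartheta_i(z)\bigr).\tag{8}
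$$

The output is $Kz+c$.

### 3.2 Gain of the Oracle Components

Fix an oracle and drop its index. Let $\theta_k=(x_k,u_k)$ be the graph point obtained in its $k$th call, with $\theta_0=(0,\Delta(0))$. Let $\theta^*$ be its graph point at the solution.

**Lemma 3.** For each pair in Lemma 2 there is a constant-coefficient linear routine that receives $\alpha_k$, makes one call, and returns $\beta_k$ satisfying

$$
\|\beta_k-b\theta^*\|^2+S_k\le\|\alpha_k-a\theta^*\|^2+\rho^2S_{k-1}.\tag{9}
$$

Here $0\le S_k\le C\|x_k-x^*\|^2$, with $C$ depending only on the pair. The routine stores only $\theta_{k-1}$.

*Proof.* In each case we construct $\hat\theta_k$ with $a\hat\theta_k=\alpha_k$ and return $\beta_k=b\hat\theta_k$. It then suffices to show that $V[\hat\theta_k-\theta^*]\ge S_k-\rho^2S_{k-1}$.

*Types (L) and (R).* The vector $a\theta$ is a nonzero multiple of $x+\frac{t-1}{t+1}u$. Thus one call solves $a\theta_k=\alpha_k$. Take $\hat\theta_k=\theta_k$ and $S_k=0$. The inequality is the Lipschitz bound.

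*Type (G).* Replacing $\Delta$ by $-\Delta$ exchanges $r$ and $q$, so we may assume $\sigma\le t\le1$. Call the oracle at

$$x_k=\sqrt{t/\lambda}\,\alpha_k+(1-t)r_{k-1}.$$

Let $\hat\theta_k$ have coordinates $\hat r_k=(r_k-(1-t)r_{k-1})/t$ and $\hat q_k=q_k$. Then $a\hat\theta_k=\alpha_k$. Put

$$\Phi_k=\phi(r_k)-\phi(r^*)-\langle q^*,r_k-r^*\rangle .$$

Convexity gives $0\le\Phi_k\le\langle q_k-q^*,r_k-r^*\rangle$ and $\Phi_k-\Phi_{k-1}\le\langle q_k-q^*,r_k-r_{k-1}\rangle$. Therefore

$$
V[\hat\theta_k-\theta^*]=\frac{4\lambda}t\bigl\langle q_k-q^*,\ t(r_k-r^*)+(1-t)(r_k-r_{k-1})\bigr\rangle\ge\frac{4\lambda}t\bigl(\Phi_k-(1-t)\Phi_{k-1}\bigr).
$$

Take $S_k=4\lambda\Phi_k/t$ and use $1-t\le\rho^2$.

*Type (M).* Let $J(x,u)=(u,x)$ and $\iota u=(0,u)$. By (4), $JVJ=-V$ and $JV$ is skew-symmetric. Define the $2p\times p$ matrix $Y$ by $aY=0$ and $bY=b\iota$. The matrix $aJY$ is invertible, since

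$$\|aJY\xi\|^2\ge V[JY\xi]=-V[Y\xi]=Q_{uu}[\xi]\ge D[\xi].$$

Call the oracle at $x_k=x_{k-1}+(aJY)^{-1}(\alpha_k-a\theta_{k-1})$ and set

$$\hat\theta_k=\theta_{k-1}+JY(x_k-x_{k-1})+Y(u_k-u_{k-1}).$$

Again $a\hat\theta_k=\alpha_k$. With $w=\iota(x_{k-1}-x^*)+Y(x_k-x_{k-1})$, linearity gives $\hat\theta_k-\theta^*=Jw+Xw$. The cross term in $V[Jw+Xw]$ vanishes, because $JV$ is skew-symmetric and $X$ is symmetric. Also $bw=b\iota(x_k-x^*)$ and $aw=a\iota(x_{k-1}-x^*)$. Writing $R=(I-X^2)^{1/2}$, we obtain

$$
V[\hat\theta_k-\theta^*]=-V[Rw]=Q_{uu}[R(x_k-x^*)]-P_{uu}[R(x_{k-1}-x^*)].
$$

Take $S_k=Q_{uu}[R(x_k-x^*)]$. Admissibility gives $P_{uu}=Q_{uu}-D\preceq\rho^2Q_{uu}$, as required. ∎

### 3.3 Hard Instances

We need a classical interpolation fact (see Bousselmi et al., 2024), whose short proof we include.

**Lemma 4.** Let $x,u$ be $p$-tuples in a Euclidean space. If $V[(x,u)]\ge0$ for every $V$ of the form (4), then some symmetric contraction maps each $x^j$ to $u^j$.

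*Proof.* The hypothesis says that $\operatorname{Gram}u\preceq\operatorname{Gram}x$ and that $\langle x^j,u^k\rangle$ is symmetric in $j,k$. In a larger space, choose $\hat x=x\oplus0$ and $\hat u=u\oplus\zeta$ with equal Gram matrices. Every $\hat x^j+\hat u^j$ is orthogonal to every $\hat x^k-\hat u^k$. Reflection in the span of the former maps $\hat x^j$ to $\hat u^j$. Compress this reflection to the original space. ∎

Suppose now that (5) is infeasible. The tuples $(W_1,\dots,W_m)$ form a convex cone that misses the open cone of positive definite tuples. Separation gives $\Gamma_l\succeq0$, not all zero, such that $\sum_l\operatorname{tr}(\Gamma_lW_l)\le0$ for all admissible pairs.

Write $\Gamma_l=\operatorname{Gram}u^{(l)}$, with components in $E=\mathbb R^{4n}$. Put $x^{(l)}=Ku^{(l)}$ and $\theta_i^{(l)}=(x_i^{(l)},u_i^{(l)})$. For an oracle $i$ in stage $j$, abbreviate

$$
\theta=\theta_i^{(j)},\qquad\theta^\circ=\theta_i^{(j+1)}\oplus\dots\oplus\theta_i^{(m)}\oplus\rho\theta_i^{(1)}\oplus\dots\oplus\rho\theta_i^{(j-1)}.
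$$

Setting the pairs of all other oracles to zero gives

$$
V[\theta]+V[\theta^\circ]+\sigma Q[\theta]\ge0\quad\text{for every admissible pair.}\tag{10}
$$

For the basic pair, this reads

$$
\rho^2\|u\|^2+\|u^\circ\|^2\le\|x\|^2+\|x^\circ\|^2.\tag{11}
$$

Let $\mathcal H_\infty=E_1\oplus E_2\oplus\cdots$ be a Hilbert sum of copies of $E$, called *layers*, and let $\mathcal F_\tau=E_1\oplus\dots\oplus E_\tau$. Define $(\bar x,\bar u)$ to equal $\rho^k(x^{(l)},u^{(l)})$ on layer $km+l$. Then $\bar x=K\bar u$, and $\bar x\ne0$ by (11).

Call oracle $i$ a *chain* if, for every $\tau\equiv s(i)\pmod m$, a call with argument in $\mathcal F_{\tau-1}$ returns vectors in $\mathcal F_\tau$.

**Lemma 5.** For each $i$ there is a chain $\Delta_i$ on $\mathcal H_\infty^{p_i}$, of the required type, with $\Delta_i(\bar x_i)-\bar u_i\in\mathcal F_m$.

*Proof.* Let $j=s(i)$ and $p=p_i$. Regroup the layers as

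$$\mathcal F_{j-1}\oplus\mathcal A_0\oplus\mathcal I_0\oplus\mathcal A_1\oplus\mathcal I_1\oplus\cdots,$$

where $\mathcal A_k=E_{km+j}$ and $\mathcal I_k$ consists of the next $m-1$ layers. The pair $(\bar x_i,\bar u_i)$ equals $\rho^k\theta$ on $\mathcal A_k$ and $\rho^k\theta^\circ$ on $\mathcal I_k$. We need an argument supported before $\mathcal A_k$ to produce nothing after $\mathcal A_k$. For types (L), (G) and (R), we regard a $p$-tuple as one vector, so each layer becomes $E^p$.

*Type (L).* By (11), a linear contraction maps $x\oplus x^\circ$ to $u^\circ\oplus\rho u$. Use it from $\mathcal A_k\oplus\mathcal I_k$ to $\mathcal I_k\oplus\mathcal A_{k+1}$ for every $k$, and use zero on $\mathcal F_{j-1}$.

*Type (M).* Let $\Gamma,\Gamma^\circ$ be the Gram matrices of $\theta,\theta^\circ$. In the variables $(Q,D,\Omega)$, admissibility consists of

$$Q\succeq0,\qquad Q+V\succeq0,\qquad D\succeq0,\qquad D-\sigma Q_{uu}\succeq0.$$

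All four hold strictly if a small multiple of $I$ is added to both matrices of the basic pair. Semidefinite duality and (10) therefore give positive semidefinite $\Gamma',\Gamma'',\Xi_0,\Xi$ such that, identically,

$$
\operatorname{tr}V(\Gamma+\Gamma^\circ)+\sigma\operatorname{tr}Q\Gamma=\sigma\operatorname{tr}Q\Gamma'+\sigma\operatorname{tr}(Q+V)\Gamma''+\operatorname{tr}D\Xi_0+\operatorname{tr}(D-\sigma Q_{uu})\Xi .
$$

Comparing the terms in $Q$, and then the remaining terms, yields

$$
\Gamma+\operatorname{diag}(0,\Xi)=\Gamma'+\Gamma'',\qquad\operatorname{tr}V(\Gamma'+\Gamma^\circ+\rho^2\Gamma'')=\operatorname{tr}D\Xi_0.\tag{12}
$$

Realize $\Gamma',\Gamma''$ as Gram matrices of $\theta',\theta''$ in auxiliary spaces $\mathcal A',\mathcal A''$. By (12) and Lemma 4, a symmetric contraction maps $x'\oplus x^\circ\oplus\rho x''$ to $u'\oplus u^\circ\oplus\rho u''$. Replace each $\mathcal A_k$ by a copy $\mathcal A''_k\oplus\mathcal A'_k$. Let $\tilde X$ act by this contraction on each $\mathcal A'_k\oplus\mathcal I_k\oplus\mathcal A''_{k+1}$, and by zero on $\mathcal F_{j-1}\oplus\mathcal A''_0$.

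By (12), $\theta''\oplus\theta'$ has the same Gram matrix as $(x\oplus0,u\oplus\zeta)$, where $\operatorname{Gram}\zeta=\Xi$. Compose the partial isometry between these tuples with the projection onto $E$. This gives a contraction $M$ with

$$M(u''\oplus u')=u,\qquad M^\top x=x''\oplus x'.$$

Apply $M$ on every $\mathcal A''_k\oplus\mathcal A'_k$, and the identity elsewhere. Then $X=M\tilde XM^\top$ is a symmetric contraction and a chain, and $X\bar x_i-\bar u_i\in\mathcal F_j$.

*Type (R).* Apply the preceding argument with $2\times2$ matrices and without the fourth constraint. Now $\Xi=0$, so $\Gamma=\Gamma'+\Gamma''$. Since $\dim E^p\ge4$, the layer itself splits orthogonally as $\mathcal A''\oplus\mathcal A'$ so that the two parts of $\theta$ have these Gram matrices. No compression is needed, and we take $\Delta_i=\tilde X$. It is symmetric, hence a gradient. It is block diagonal, so every $(I+\varkappa\tilde X)^{-1}$ respects the same blocks. This gives the chain property.

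*Type (G).* By changing the signs of $\bar u_i$ and $\Delta_i$, we may assume $\|q\|\le\|r\|$. Put $t=\max\{\sigma,\|q\|/\|r\|\}$, with $t=1$ if $r=0$, and set

$$
\zeta=\frac{q-tr}2,\qquad\epsilon=\langle\zeta-q,\zeta\rangle=\frac{t^2\|r\|^2-\|q\|^2}4,\qquad\pi=\langle r,q\rangle+\langle r^\circ,q^\circ\rangle .
$$

Then $\epsilon\ge0$, and $\epsilon=0$ unless $t=\sigma$. Hence $\epsilon/\sigma=\epsilon/t$. Applying (10) to the pair (6) gives $\pi/\sigma\ge-\|\zeta\|^2/t$. Thus

$$
\langle\zeta,r\rangle+\epsilon/\sigma=-\|\zeta\|^2/t\le\pi/\sigma.\tag{13}
$$

Let $\bar r,\bar q$ be the coordinates of $(\bar x_i,\bar u_i)$. Let $\gamma_k$ equal $\bar q$ before $\mathcal A_k$, equal $\rho^k\zeta$ on $\mathcal A_k$, and vanish afterwards. Define

$$
\psi_k(\xi)=\langle\gamma_k,\xi\rangle+\epsilon\rho^{2k}/\sigma,\qquad\phi=\sup_{k\ge0}\psi_k,\qquad\Delta_i=2\operatorname{prox}_\phi-I.
$$

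The function $\phi$ is convex and Lipschitz, and letting $k\to\infty$ shows $\phi\ge\langle\bar q,\cdot\rangle$. By (13),

$$\psi_k(\bar r)-\langle\bar q,\bar r\rangle=\rho^{2k}\bigl(\langle\zeta,r\rangle-\pi/\sigma+\epsilon/\sigma\bigr)\le0.$$

Hence $\bar q\in\partial\phi(\bar r)$, which means $\Delta_i(\bar x_i)=\bar u_i$.

For the chain property, let $w$ be supported before $\mathcal A_k$. Let $\xi$ be its proximal point for $\phi_k=\max_{l\le k}\psi_l$. Then $\xi=w-\sum_{l\le k}c_l\gamma_l$ for convex weights $c_l$. So $\xi$ vanishes after $\mathcal A_k$ and equals $-c_k\rho^k\zeta$ on $\mathcal A_k$. For $l>k$,

$$\psi_l(\xi)-\psi_k(\xi)=c_k\epsilon\rho^{2k}-\epsilon(\rho^{2k}-\rho^{2l})/\sigma\le0.$$

Thus $\phi(\xi)=\phi_k(\xi)$. Since $\phi\ge\phi_k$, it follows that $\xi=\operatorname{prox}_\phi(w)$. ∎

**Lemma 6.** Suppose all $\Delta_i$ are chains, $\bar x\ne0$, and $c:=\bar x-K\Delta(\bar x)\in\mathcal F_m$. Suppose also that the part of $\bar x$ beyond $\mathcal F_{km}$ has norm $\rho^k\|\bar x\|$ for all $k$. Then there is $c_0>0$ such that, for every algorithm and every $T$, some finite-dimensional instance has

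$$
\|\hat x_T-x^*\|\ge c_0\rho^T(\|x^*\|+\|u^*\|)>0.\tag{14}
$$

*Proof.* Let $\mathcal W$ be spanned by $\mathcal F_{(T+1)m}$ and the components of $\bar x$ and $\Delta(\bar x)$. Let $U:\mathcal W\to\mathbb R^d$ be an isometry, extended by zero on $\mathcal W^\perp$. The maps $U\Delta_iU^\top$ have the required types. With the vector $Uc$, they form an instance whose solution is $(U\bar x,U\Delta(\bar x))$.

Take $d$ large and choose $U$ while the algorithm runs, starting with any choice on $\mathcal F_m$. When the $\tau$th batch is submitted, define $U$ on $E_{m+\tau}$ so that its image is orthogonal to the earlier images and to all arguments submitted so far. At the end, define $U$ on the rest of $\mathcal W$ in the same way, also orthogonally to $\hat x_T$.

Every argument $w$ in batch $\tau$ then has $U^\top w\in\mathcal F_{m+\tau-1}$. Let $u_0\in\mathcal F_{m+\tau}$ be the chain's output for this argument. The rotated oracle returns $Uu_0$, or $(w-\varkappa Uu_0,Uu_0)$ for a resolvent call, and the same function value as the chain. These answers use only the part of $U$ already chosen, so the construction is consistent.

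Finally, $U^\top\hat x_T\in\mathcal F_{(T+1)m}$, so the error is at least $\rho^{T+1}\|\bar x\|$. Take $c_0=\rho\|\bar x\|/(\|\bar x\|+\|\Delta(\bar x)\|)$. ∎

### 3.4 Putting Things Together

**Theorem 1.** Fix $K$, the oracle types and the stages, and let Assumption 1 hold.

1. If (5) is feasible at $\rho$, the single-loop algorithm (8) attains rate $\rho$ with one call to each oracle per iteration.
2. If (5) is infeasible at $\rho$, every deterministic algorithm of Section 2.1 obeys the lower bound (14).
3. The optimal rate is $\rho^*=\inf\{\rho:\text{(5) is feasible}\}$. It satisfies $\rho^*<1$, and (5) is feasible at every $\rho\in(\rho^*,1)$.

*Proof.* For part 1, consider stage $l$. Let $\delta$ and $\delta^+$ be the values of $z-u^*$ before and after (8), and let $\eta_i=\beta_i-b_i\theta_i^*$. Since $\vartheta_i(z)-\theta_i^*=Z_i\delta$, (7) gives

$$\Pi_{l+1}\delta^+=W_l\delta+\sigma\sum_{s(i)=l}Z_i^\top b_i^\top\eta_i.$$

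Take the inner product with $\delta^+$. The Cauchy–Schwarz inequality and $\Pi_{l+1}=W_l+\sigma\mathbf Q_l$ give

$$\Pi_{l+1}[\delta^+]\le W_l[\delta]+\sigma\sum_{s(i)=l}\|\eta_i\|^2.$$

Moreover, $\sum_{s(i)=l}\|\alpha_i-a_i\theta_i^*\|^2=\mathbf P_l[\delta]$. By (9) and (7), in iteration $k$,

$$\Pi_{l+1}[\delta^+]+\sigma\sum_{s(i)=l}S_{i,k}\le\Pi_l[\delta]+\sigma\rho^2\sum_{s(i)=l}S_{i,k-1}.$$

Sum over the stages and use $\Pi_1=\rho^2\Pi_{m+1}$. The quantity

$$\mathcal E_k=\Pi_{m+1}[z_k-u^*]+\sigma\sum_iS_{i,k}$$

satisfies $\mathcal E_k\le\rho^2\mathcal E_{k-1}$. Also $\mathcal E_0\le C(\|x^*\|^2+\|u^*\|^2)$, with $C$ independent of the instance. Since $\Pi_{m+1}\succ0$, part 1 follows.

For part 2, Lemma 5 gives $\bar x-K\Delta(\bar x)=K(\bar u-\Delta(\bar x))\in\mathcal F_m$, so Lemma 6 applies.

For part 3, it remains to prove feasibility near $\rho=1$. We claim that there are matrices $V_i$ of the form (4), with the scalar structure where required, such that $\sum_iZ_i^\top V_iZ_i\prec0$. Otherwise, separation gives $u\ne0$ and $x=Ku$ with $V_i[(x_i,u_i)]\ge0$ for all such $V_i$. Lemma 4 then gives linear oracles with $\Delta(x)=u$. The instance with $c=0$ has two solutions, contrary to Assumption 1.

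Perturb the $V_i$ so that each $D_i\succ0$. Write $V_i=P_i-Q_i$, using a multiple of the basic pair for the scalar types and any positive semidefinite decomposition for type (M). For small $\sigma$, these pairs are admissible and satisfy (5). ∎

**Remark 1.** Consider one $\mu$-strongly convex, $L$-smooth function, with $\kappa=L/\mu$. Then $K=(\kappa-1)/(\kappa+1)$, and (5) with (6) becomes $|t\kappa-1|<\rho(t\kappa+1)$. The smallest admissible $t$ is $1$ for type (L), $1-\rho^2$ for type (G), and $(1-\rho)/(1+\rho)$ for type (M). The three thresholds are

$$\frac{\kappa-1}{\kappa+1},\qquad1-\frac1{\sqrt\kappa},\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

These are the known rates of gradient descent, triple momentum and Chebyshev iteration.

We now return to bilevel optimization. Put $\ell=H/\mu_g$ and

$$
\Theta=\frac{3\sqrt3}{16}\,\ell\sqrt{\kappa_f\kappa_g},\qquad\Lambda=\sqrt{\kappa_g}+(1+\ell)\sqrt{\kappa_f}.
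$$

**Theorem 2.** Under Assumption 2, the optimal deterministic rate $\rho^*$ is the threshold of the $6\times6$ inequality $\mathbf P_1\prec\rho^2\mathbf Q_1$ over admissible pairs for the interconnection in Lemma 1. Every rate above $\rho^*$ is attained by a constant-coefficient single-loop algorithm. Each iteration uses one gradient and at most two products with each of $A,B,B^\top$. For an absolute constant $C$,

$$
\left|\frac1{\log(1/\rho^*)}-\Theta\right|\le C\Lambda.\tag{15}
$$

In particular, if $H=L_g$, then

$$\frac1{\log(1/\rho^*)}=\Bigl(\frac{3\sqrt3}{16}+O(\kappa_g^{-1/2})\Bigr)\kappa_g^{3/2}\kappa_f^{1/2}.$$

*Proof.* Lemma 1 and Theorem 1 give all claims except (15) and its special case. Below, $C$ and all $O(\cdot)$ constants are absolute.

*Upper bound.* Let $\rho=e^{-s}<\rho^*$, so that (5) is infeasible. We show that $1/s\le\Theta+C\Lambda$. We may assume that $s\Lambda$ is smaller than a suitable absolute constant.

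Use the vectors of Section 3.3. Since $m=1$, the type (M) operators of Lemma 5 are block tridiagonal, with constant coefficients after the first layer. Undoing the normalization gives real matrix symbols

$$A(z)=A_0+A_1z+A_1^\top z^{-1},\qquad B(z)=B_0+B_1z+B_1^\top z^{-1}.$$

Testing the operators on long truncated waves shows that $\mu_gI\preceq A(z)\preceq L_gI$ and $\|B(z)\|\le H$ for $|z|=1$. After the first layer, the operators act on sequences proportional to $\rho^k$ by their symbols at $z=e^s$. Thus $x^{(1)}=Ku^{(1)}$ reads

$$
\mu_f\omega+w_1+B(e^s)y=0,\qquad A(e^s)v=B(e^s)\omega,\qquad A(e^s)y=w_2.\tag{16}
$$

Here $(\omega,v,y)\ne0$. With $\xi=(\omega,v)$ and $w=(w_1,w_2)$, the gradient oracle has $r=w/L_f$ and $q=\xi-w/L_f$.

First we estimate $A(e^{\pm s})^{-1}$. Put $\bar A=A(1)$ and $\Sigma=A_1-A_1^\top$. For a complex vector $\zeta$, the function $\psi(\varphi)=\zeta^*A(e^{i\varphi})\zeta$ is a real trigonometric polynomial of degree at most one. Hence $(\psi')^2=(\psi-\min\psi)(\max\psi-\psi)$. At $\varphi=0$ this gives

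$$|\zeta^*\Sigma\zeta|^2\le L_g\|\zeta\|^2\bigl(\zeta^*\bar A\zeta-\mu_g\|\zeta\|^2\bigr).$$

The right side is at most $\kappa_g(\zeta^*\bar A\zeta)^2$. If $\|\bar A\zeta\|=1$ and $\tau=\mu_g\|\zeta\|$, it is also at most $\kappa_g\mu_g^{-2}\tau^3(1-\tau)\le\frac{27}{256}\kappa_g\mu_g^{-2}$. Since $i\Sigma$ is Hermitian,

$$\|\bar A^{-1/2}\Sigma\bar A^{-1/2}\|\le\sqrt{\kappa_g},\qquad\|\bar A^{-1}\Sigma\bar A^{-1}\|\le\frac{3\sqrt3}{16}\frac{\sqrt{\kappa_g}}{\mu_g}.$$

We have $A(e^{\pm s})=\bar A\pm s\Sigma+O(s^2L_g)$. The first bound and a Neumann series give

$$A(e^{\pm s})^{-1}=\bar A^{-1}\mp s\bar A^{-1}\Sigma\bar A^{-1}+O(s^2\kappa_g/\mu_g).$$

Also $B(e^{\pm s})=B(1)+O(sH)$. Therefore $F_\pm=A(e^{\pm s})^{-1}B(e^{\pm s})$ satisfy

$$
\|F_\pm\|\le C\ell,\qquad\|F_+-F_-\|\le\frac{3\sqrt3}8s\ell\sqrt{\kappa_g}+Cs\ell(1+s\kappa_g).\tag{17}
$$

By (16), $v=F_+\omega$ and $B(e^s)y=F_-^\top w_2$. If $\omega=0$, then $\xi=0$, so (11) gives $w=0$ and hence $y=0$. Thus $\omega\ne0$. Taking the inner product of the first equation in (16) with $\omega$ gives

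$$
\mu_f\|\omega\|^2+\langle w,\xi\rangle=\langle w_2,(F_+-F_-)\omega\rangle.\tag{18}
$$

Next apply (10) to the gradient oracle. Choose $t\in[\sigma,1/\sigma]$ closest to $\|q\|/\|r\|$, with $t=1/\sigma$ if $r=0$. Then

$$\|\sqrt t\,r-q/\sqrt t\|^2\le4\|r\|\|q\|+2\sigma(\|r\|^2+\|q\|^2).$$

By (11), $\|r\|,\|q\|\le C\|\xi\|$. Since $\sigma\le2s$, (10) yields

$$
\langle w,\xi\rangle\ge\|w\|^2/L_f-Cs\|w\|\|\xi\|-Cs^2L_f\|\xi\|^2.\tag{19}
$$

Let $\mathcal N=\mu_f\|\omega\|^2+\|w\|^2/L_f>0$. We have $2\|\omega\|\|w\|\le\sqrt{\kappa_f}\,\mathcal N$ and $\|\xi\|\le C(1+\ell)\|\omega\|$. Insert (17) and (19) into (18) and divide by $\mathcal N$:

$$1\le s\Theta(1+Cs\Lambda)+Cs\Lambda .$$

Hence $s\Theta\ge1-2Cs\Lambda$. Letting $\rho\uparrow\rho^*$ proves the upper bound.

*Lower bound.* We may assume $\Theta\ge2C_1\Lambda$ for a large absolute constant $C_1$. In particular, $\kappa_g>4/3$. Take each layer to be $\mathbb C$, regarded as $\mathbb R^2$, and define

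$$
(Av)_k=\frac{L_g+\mu_g}2v_k-\frac{L_g-\mu_g}4\bigl(e^{i\varphi}v_{k-1}+e^{-i\varphi}v_{k+1}\bigr),\qquad v_0=0,
$$

$$
(B\omega)_k=H\operatorname{Re}\omega_k,\qquad h=\frac{L_f}2\sum_{k\ge1}(\operatorname{Im}v_k)^2 .
$$

These are chains and satisfy the bounds in Assumption 2. After the first layer, $A$ multiplies sequences proportional to $e^{-sk}$ by

$$\chi(s)=\frac{L_g+\mu_g}2-\frac{L_g-\mu_g}2\cosh(s+i\varphi).$$

Take $\omega_k=e^{-sk}$, $v=H\omega/\chi$ and $y=iL_f(\operatorname{Im}v)/\chi$. Then $By=-L_fH^2(\operatorname{Im}\chi^{-1})^2\omega$. Thus (3), with $b_0=0$, holds after the first layer whenever

$$
\sqrt{\kappa_f}\,H\operatorname{Im}\chi(s)^{-1}=1.\tag{20}
$$

Choose $\varphi\in(0,\pi)$ with $\chi(0)=4\mu_g/3$. Then

$$\chi(s)/\mu_g=\tfrac43-is\sqrt{(\kappa_g-4/3)/3}+O(s^2\kappa_g).$$

For small $s\Lambda$, the left side of (20) is therefore at least $s\Theta(1-Cs\Lambda)-Cs\Lambda$. At $s_1=1/(\Theta-C_1\Lambda)$ we have $s_1\Lambda\le1/C_1$ and $s_1\Theta=1+C_1s_1\Lambda\le2$. So the left side is at least one there when $C_1$ is large. It vanishes at $s=0$, and hence (20) has a root $s\in(0,s_1]$.

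Lemma 6 now gives $\rho^*\ge e^{-s_1}$, which is the lower bound in (15). ∎

## 4 Conclusion

For well-posed linear interconnections of the four oracle types considered here, a convex small-gain condition determines the optimal deterministic, dimension-free linear rate. A feasible point gives a single-loop algorithm, and a separating hyperplane gives hard instances. Nested loops and adaptive parameters therefore cannot improve the worst-case rate per iteration. For the bilevel class of Assumption 2, this yields the exact rate and the leading constant $3\sqrt3/16$. Randomized algorithms, schedules that give cheap oracles several turns per iteration, and general nonquadratic lower levels are not covered.

## References

N. Bousselmi, J. M. Hendrickx and F. Glineur. Interpolation conditions for linear operators and applications to performance estimation problems. *SIAM J. Optim.*, 2024.

L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

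Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

A. Fettweis. Wave digital filters: theory and practice. *Proc. IEEE*, 1986.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A two-timescale stochastic algorithm framework for bilevel optimization. *SIAM J. Optim.*, 2023.

B. Hu and L. Lessard. Control interpretations for first-order optimization methods. *American Control Conference*, 2017.

K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *J. Mach. Learn. Res.*, 2023.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

L. Lessard and P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. *American Control Conference*, 2020.

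J. Li, S. Pu, J. Chen and J. Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.

A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 1993.

J. Miller, C. Scherer, F. Jakob and A. Iannelli. Structure, analysis, and synthesis of first-order algorithms. arXiv:2603.24795, 2026.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. Scherer and C. Ebenbauer. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim.*, 2021.

J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 1994.

M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

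B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.

W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.

Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.
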